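\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Conditions for Uniqueness and Generic Existence of Equilibrium
with Imperfectly Discerning Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Antler and Spiegler (2024) study a market in which consumers use coarse
models to infer hidden charges from prices. They characterize interior
equilibrium for uniformly distributed firm types, vanishing taste
heterogeneity and a restricted range of parameters. I replace these three
assumptions by one inequality, which holds automatically when firm types
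have a log-concave density. Under it, there is at most one interior
equilibrium, and a (possibly non-interior) equilibrium exists for almost
every profile of potential charges. The threshold in the inequality cannot
be raised, and ``almost'' cannot be dropped. In the homogeneous-preference
limit, a finite descending-price procedure yields the highest solution of
the equilibrium equation. For uniform firm types, it gives a necessary and
sufficient condition for the solution to be interior.
\end{abstract}

\section{Introduction}

When buyers cannot observe what a product will end up costing them, its
price has two jobs. It balances supply and demand, and it informs buyers
about the sellers they face. Each job is a known source of trouble for
equilibrium theory. Adverse selection can produce several market-clearing
prices (Wilson (1980)), and learning from prices can leave a market with no
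equilibrium at all (Kreps (1977)).

Antler and Spiegler (2024), henceforth AS, analyze a market that has both
features, and in which buyers read the price imperfectly. A state of nature
determines a potential hidden charge, or add-on, and a firm's type is the
share of this potential that it can collect. Each consumer attends to some
of the state variables, and forecasts the add-on by averaging over the
states that agree on them. Demand in one state therefore depends on which
firms enter in other states.

The main result of AS is that a unique interior equilibrium exists and
solves a Bellman equation. It rests on three assumptions. Firm types are
uniformly distributed; the dispersion of consumers' valuations is taken to
zero; and the gains from trade lie in a range that is empty unless the
largest potential charge is less than twice the smallest. AS single out the
first two assumptions in their concluding discussion, where they observe
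that uniqueness survives moderate departures from uniformity.

This paper replaces all three assumptions with the inequality
$\kappa LS^{\max}<1$. Here $S^{\max}$ is the largest potential charge, $L$
bounds the slope of demand, and $\kappa$ is the fastest rate at which entry
can narrow the gap between the average and the marginal active firm. For
every log-concave density of firm types, $\kappa=0$, and the inequality
imposes no restriction.

Under this inequality, a nonlinear Bellman equation has a unique solution.
The solution describes every equilibrium in which prices conceal nothing
that would alter a purchase, a class that includes all interior equilibria.
The threshold is tight: whenever the product exceeds one, there is a market
with the same three numbers and two interior equilibria.

The harder question is existence. The equation presumes that consumers can
read the state off the price, yet its solution may assign one price to two
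states. I show that, however small the dispersion of valuations, some market
that satisfies the other assumptions of AS has no equilibrium for this
reason. The main result establishes that under the inequality, such failures
are confined to a set of potential charges of Lebesgue measure zero. It
covers markets in which all firms or no firms enter in some states, and it
needs no differentiability. The proof uses the particular form of coarse
beliefs, and the conclusion is false for general averaging rules.

Finally, I return to the homogeneous-preference limit, now without the
inequality. The highest solution of the limit equation can be found by
lowering the price and settling states in groups. This procedure solves the
Bellman equation of AS explicitly and determines exactly when the solution
is interior. It also shows that if each cognitive type alone yields a unique
solution at every valuation, then so does any combination of types. When
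add-ons benefit both parties, the limit equation always has a unique
solution.

\section{The Model}

The model is that of AS, with general distributions. Let $\Theta$ be a
finite set of states $\theta=(\theta_1,\dots,\theta_n)$, and let $\mu$ be a
full-support distribution on $\Theta$. Expectations over states are taken
with respect to $\mu$. The potential add-on is a one-to-one function
$S:\Theta\to\R_{++}$, with extreme values $S^{\min}$ and $S^{\max}$. The
headline price is denoted $\phi$.

\bigskip\noindent\textit{Supply}

\noindent There is a unit mass of firms with cost $c$. A firm's type $\pi$
has a continuous distribution function $F$ with support $[0,1]$. When the
potential add-on is $s$, the firm collects $\pi s$ from its customer, and it
enters if $\phi-c+\pi s\ge0$. Supply is thus
\[
\sigma(\phi,s)=1-F\big((c-\phi)/s\big),
\]
which is continuous and weakly increasing in both arguments.

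When the volume of trade is $z\in[0,1]$, the marginal active type, the
average active type and the gap between them are
\[
P(z)=F^{-1}(1-z),\qquad A(z)=\int_0^1P(tz)\,dt,\qquad r(z)=A(z)-P(z).
\]
Both $P$ and $A$ are continuous and strictly decreasing. Moreover, $r(0)=0$,
and $r(z)>0$ for $z>0$. Define
\[
\kappa=\sup_{0\le z<z'\le1}\ \max\Big\{0,\frac{r(z)-r(z')}{z'-z}\Big\}
\in[0,\infty].
\]
Thus, $\kappa=0$ if and only if the mean residual life
$E[\pi-t\mid\pi\ge t]$ is weakly decreasing in $t$. Every log-concave
density has this property (Bagnoli and Bergstrom (2005)). In the uniform
case, $r(z)=z/2$. If $F$ has any density bounded below by $f_0>0$, then $A$
is Lipschitz with constant $1/(2f_0)$, and so $\kappa\le1/(2f_0)$.

\bigskip\noindent\textit{Demand}

\noindent A cognitive type is a set $M\subseteq\{1,\dots,n\}$ of variables
to which a consumer attends. The type $\{1,\dots,n\}$ is \emph{rational}. A
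\emph{cell} of $M$ is a set of all the states that share a value of
$\theta_M$. The set of types in the market is $\M$, and type $M$ has mass
$m_M>1$.

Within each type, valuations have a continuous distribution function $G$
with support $[v^*-\varepsilon,v^*+\varepsilon]$, where $\varepsilon>0$ need
not be small. Let $\Delta=v^*-c$, which may have either sign. If each type
$M$ forecasts an add-on of $y_M$, demand is
\[
D(\phi,y)=\sum_{M\in\M}m_M\,[1-G(\phi+y_M)].
\]
Let $L\in(0,\infty]$ be the Lipschitz constant of $G$ multiplied by
$\sum_Mm_M$.

\bigskip\noindent\textit{Equilibrium}

\noindent A price function $h:\Theta\to\R$ induces volumes, average add-ons
and cell averages
\begin{equation}\label{induced}
z(\theta)=\sigma(h(\theta),S(\theta)),\quad
\bar q(\theta)=S(\theta)A(z(\theta)),\quad
y_M(\theta)=E[\bar q\mid\theta_M].
\end{equation}
In a state without trade, this sets $\bar q(\theta)=S(\theta)$, its limit as
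trade vanishes. A type-$M$ consumer infers $\theta_M$ from the price and
then predicts the add-on from $\theta_M$. His forecast in state $\theta$ is
\[
e_M(\theta)=E[\,y_M\mid h=h(\theta)\,].
\]
The function $h$ is an \emph{equilibrium} if
$z(\theta)=D(h(\theta),e(\theta))$ for every $\theta$. It is \emph{interior}
if $0<z(\theta)<1$ for every $\theta$.

\subsection{Information Revelation}

The first observation is Proposition 1 of AS. Their argument applies to any
$F$.

\begin{proposition}\label{reveal}
An interior equilibrium is one-to-one.
\end{proposition}

\begin{proof}
Two states with the same price $\phi$ have the same demand, and therefore
the same volume $z\in(0,1)$. In both, $S(\theta)=(c-\phi)/P(z)$. Since $S$
is one-to-one, the states coincide.
\end{proof}

When all firms or no firms enter, supply stops responding to the state, and
prices need not reveal it. The following property is the one that carries
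over.

\begin{definition}
An equilibrium is \emph{transparent} if disclosing the state would not
change any type's demand, i.e.,
$G(h(\theta)+e_M(\theta))=G(h(\theta)+y_M(\theta))$ for all $M$ and
$\theta$.
\end{definition}

By Proposition \ref{reveal}, interior equilibria are transparent. Without
some such requirement, uniqueness is impossible for large $\Delta$. For
instance, suppose there are several states, consumers are rational, and
$\Delta-\varepsilon>S^{\max}$. Then all firms enter, and there is both a
one-to-one equilibrium and a constant one.

\subsection{Fixed-Forecast Benchmark}

Take a single state with potential $s$, and freeze the forecasts at $y$. On
the interval of prices within $\varepsilon$ of $v^*-\min_My_M$, demand falls
continuously and strictly from above one to zero. For $z\in[0,1]$, let
$W(z,y)$ be the lowest price at which demand equals $z$. This inverse demand
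function is continuous, strictly decreasing in $z$ and weakly decreasing in
$y$. Writing $\one=(1,\dots,1)$, it satisfies
\begin{gather}
W(z,y+t\one)=W(z,y)-t,\label{shift}\\
W(z,y)-W(z',y)\ge(z'-z)/L\quad\text{for }z<z',\label{slope}\\
|W(z,y)-(v^*-\min\nolimits_My_M)|\le\varepsilon.\label{near}
\end{gather}

Let $Z(s,y)$ be the solution of $z=\sigma(W(z,y),s)$. It exists and is
unique, because the right-hand side is continuous, weakly decreasing in $z$,
and takes values in $[0,1]$. The associated price and add-on are
\[
H(s,y)=W(Z(s,y),y),\qquad Q(s,y)=sA(Z(s,y)).
\]
All three functions are continuous, and $Z$ is weakly increasing in $s$ and
weakly decreasing in $y$. The price $H(s,y)$ clears the market. Since supply
and demand are monotone, any other clearing price gives the same volume, and
there is no other clearing price if $Z(s,y)>0$.

Throughout, $0\cdot\infty=0$. Proofs that are not given in the text are in
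the Appendix.

\begin{lemma}\label{local}
Let $0<s\le s'$ and $\kappa Ls'<1$.

(i) $Q(s,y)$ is weakly increasing in $y$, and $Q(s,y+t\one)<Q(s,y)+t$ for
all $t>0$.

(ii) $Q(s',y)-Q(s,y)\ge(s'-s)\,r(Z(s,y))\ge0$.

(iii) If $y'\ge y$, then $H(s',y')\le H(s,y)$. The inequality is strict if
$y'_M>y_M$ for some type $M$ that has positive demand at $(H(s,y),y)$.
\end{lemma}

Pessimism lowers the price, drives out the least exploitative firms, and so
raises the true add-on. Part (i) says that this effect is less than one for
one. It implies that $t-Q(s,t\one)$ is strictly increasing in $t$. Its
unique zero, denoted $q^R(s)$, is the add-on that would prevail if the state
were public and all forecasts were correct.

\section{Analysis}

Proposition 2 of AS concerns uniform $F$ in the limit $\varepsilon\to0$. It
states that if
\begin{equation}\label{AScond}
S^{\max}-S^{\min}<2\Delta<S^{\min},
\end{equation}
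then there is a unique interior equilibrium, whose add-ons lie in
$[S^{\min}-\Delta,S^{\max}-\Delta]$ and solve
\begin{equation}\label{ASbell}
\bar q(\theta)=\tfrac12\Big[S(\theta)-\Delta
+\min_{M\in\M}E[\bar q\mid\theta_M]\Big].
\end{equation}
I impose instead the single condition
\begin{equation}\label{cond}
\kappa LS^{\max}<1.
\end{equation}
The following is the main result of the paper.

\begin{proposition}\label{main}
Fix all primitives other than $S$, and consider the functions $S$ that
satisfy \eqref{cond}.

(i) For every such $S$, the equation
\begin{equation}\label{bell}
\bar q(\theta)=Q(S(\theta),y(\theta)),\qquad
y_M(\theta)=E[\bar q\mid\theta_M],
\end{equation}
has a unique solution. Let $h^*(\theta)=H(S(\theta),y(\theta))$. Every
transparent equilibrium has the add-ons $\bar q(\theta)$ and the volumes
$Z(S(\theta),y(\theta))$, and agrees with $h^*$ in every state with trade.
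In particular, there is at most one interior equilibrium.

(ii) For every such $S$ outside a Lebesgue-null subset of $\R^\Theta$, the
function $h^*$ is a transparent equilibrium.

(iii) For every such $S$, every equilibrium, transparent or not, satisfies
$q^R(S^{\min})\le\bar q(\theta)\le q^R(S^{\max})$ in all states. If
\begin{equation}\label{int}
W(1,\zero)-c<A(1)S^{\min}\quad\text{and}\quad
q^R(S^{\max})-S^{\min}<\Delta+\varepsilon,
\end{equation}
then every equilibrium is interior, so there is at most one equilibrium of
any kind. When $\M$ contains the rational type, the second inequality in
\eqref{int} can be replaced by $\Delta+\varepsilon>0$.
\end{proposition}

For uniform $F$, condition \eqref{cond} is vacuous, and \eqref{AScond}
implies \eqref{int} for all small $\varepsilon$. Indeed, $A(1)=\frac12$, and
by \eqref{near}, $W(1,\zero)-c$ and $q^R(S^{\max})$ are then within
$\varepsilon$ of $\Delta$ and $S^{\max}-\Delta$, respectively.

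Equation \eqref{bell} retains the two properties of a Bellman equation that
matter for uniqueness, namely monotonicity and discounting. The difficulty
lies in part (ii), where accidental price ties between two states $\theta$
and $\theta'$ must be ruled out. Raising $S(\theta)$ is not an obvious way to
break a tie. It raises the add-on in $\theta$, and the consumers who buy in
$\theta'$ may put more weight on that add-on than those who buy in $\theta$.

The proof therefore perturbs the add-ons rather than the primitives. Raise
$\bar q(\theta)$ and lower $\bar q(\theta')$, keeping the mean fixed. Types
that pool the two states notice nothing. All other types become more
pessimistic in $\theta$ and more optimistic in $\theta'$. By Lemma
\ref{local}, the new add-ons can only come from a higher $S(\theta)$ and a
lower $S(\theta')$. Supply and demand then both push the two prices apart.
Ties that matter to buyers are thus negligible in the space of add-ons, and
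a Lipschitz estimate carries this conclusion back to the space of
primitives.

\subsection{An Illustrative Example with Uniform Distributions}

Let $F$ and $G$ be uniform. For a non-empty set $J\subseteq\M$, let $m_J$ be
its total mass and $y_J$ its mass-weighted average forecast. When demand is
at most one, no type buys in its entirety, so
$W(z,y)=\max_J[v^*+\varepsilon-y_J-2\varepsilon z/m_J]$. In a state with
$0<z<1$, the volume is $2(1-\bar q/S)$ and the price is $S+c-2\bar q$.
There, \eqref{bell} becomes
\[
\bar q(\theta)=\min_{J}\
\frac{S(\theta)-\Delta-\varepsilon+4\varepsilon/m_J+y_J(\theta)}
{2+4\varepsilon/(m_JS(\theta))}.
\]
This is an ordinary Bellman equation for every $\varepsilon$. An action is a
set of buying types, and the discount factor depends on the action and the
state. Setting $\varepsilon=0$ gives \eqref{ASbell}.

The same specification shows that the null set in part (ii) is needed. Fix
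any $\varepsilon>0$. Let $\mu$ be uniform on $\{(0,0),(1,0),(1,1)\}$, and
let there be a single type $M=\{1\}$, with mass $2$. Set $\Delta=2$,
$S(1,0)=5$, $S(1,1)=7$ and $S(0,0)=s\in(5,7)$. Condition \eqref{AScond}
holds.

Write $x=c-h^*$ and $\alpha_s=s/(s+\varepsilon)$. At interior volumes,
$\bar q=(S+x)/2$, and market clearing reads $x=\alpha_S\,(y_M-2)$. Solving,
\[
x(0,0)=\frac{(s-4)\alpha_s}{2-\alpha_s},\quad
x(1,0)=\frac{4\alpha_5}{4-\alpha_5-\alpha_7},\quad
x(1,1)=\frac{4\alpha_7}{4-\alpha_5-\alpha_7}.
\]
These numbers lie in $(0,3)$, so the volumes are indeed interior and this is
the solution of \eqref{bell}. Now
\[
\frac{\alpha_5}{2-\alpha_5}<x(1,0)<\frac{3\alpha_7}{2-\alpha_7},
\]
and the two bounds are the limits of $x(0,0)$ as $s$ tends to $5$ and to
$7$. Hence, $x(0,0)=x(1,0)$ for some $s\in(5,7)$. For this $s$, Propositions
\ref{reveal} and \ref{main}(i) rule out an interior equilibrium. Moreover,
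\eqref{int} holds, because $W(1,\zero)-c=2$ and
$q^R(7)=\frac12[7+3\alpha_7/(2-\alpha_7)]<5$. The market therefore has no
equilibrium.

The critical value of $s$ depends on $\varepsilon$. The example leaves the
solution of \eqref{ASbell} intact, but it shows that a further argument is
needed to obtain that solution as a limit of equilibria. Section 4 derives
this from part (ii), for almost every $S$.

\subsection{Tightness of the Condition}

Condition \eqref{cond} does not refer to what consumers attend to. Its
threshold is already forced by markets with a single state, in which all
forecasts are correct.

\begin{proposition}\label{tight}
Fix $F$, $s>0$ and $L<\infty$ such that $\kappa Ls>1$. There is a market
with this $F$, this $L$ and $S^{\max}=s$ that has two interior equilibria.
Consequently, every market with type distribution $F$ has at most one
interior equilibrium if and only if $F$ has weakly decreasing mean residual
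life.
\end{proposition}

\begin{proof}
Take one state, one type with mass $2$, and uniform $G$ with
$\varepsilon=1/L$. A volume $z\in(0,1)$ arises in equilibrium if and only if
$v^*+\varepsilon-z/L-sA(z)=c-sP(z)$. Equivalently,
$\psi(z)=\Delta+\varepsilon$, where $\psi(z)=sr(z)+z/L$. Since
$\kappa Ls>1$, there are $z_1<z_2$ with $\psi(z_1)>\psi(z_2)>0=\psi(0)$.
Choose $v^*$ so that $\psi(z_2)<\Delta+\varepsilon<\psi(z_1)$. Then there is
one equilibrium volume in $(0,z_1)$ and another in $(z_1,z_2)$. For the last
claim, use Proposition \ref{main}(i) if $\kappa=0$, and take $L$ large
otherwise.
\end{proof}

\section{The Homogeneous-Preference Limit}

This section does not assume \eqref{cond}. Let
\[
a_\theta(\phi)=S(\theta)A(\sigma(\phi,S(\theta)))
\]
be the average add-on in state $\theta$ at price $\phi$. It is bounded,
continuous and weakly decreasing in $\phi$. Write $a(h)$ for the function
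$\theta\mapsto a_\theta(h(\theta))$, and $a(\phi)$ when $h$ is the constant
$\phi$. Let $C$ range over the cells of all types in $\M$. The limit
equation is
\begin{equation}\label{lim}
h(\theta)=v^*-\min_{C\ni\theta}E[a(h)\mid C].
\end{equation}
For uniform $F$ and interior volumes, it is equivalent to \eqref{ASbell}.

Equation \eqref{lim} can be solved in at most $|\Theta|$ rounds. Let
$T_0=\emptyset$. At the start of round $k$, prices $\hat h(\theta)$ have
been assigned to the states in $T_{k-1}$. Each cell
$C\not\subseteq T_{k-1}$ has the bid function
\[
b^k_C(\phi)=v^*-\sum_{\theta\in C\cap T_{k-1}}\mu(\theta\mid C)\,
a_\theta(\hat h(\theta))
-\sum_{\theta\in C\setminus T_{k-1}}\mu(\theta\mid C)\,a_\theta(\phi).
\]
This is the willingness to pay of a consumer who averages over $C$, if its
unsettled states trade at $\phi$. Let $\phi_k$ be the highest fixed point of
any of these functions, and let $C_k$ be a cell that attains it. Set
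$\hat h=\phi_k$ on $C_k\setminus T_{k-1}$, and $T_k=T_{k-1}\cup C_k$. Stop
when $T_k=\Theta$.

\begin{proposition}\label{descend}
For every continuous $F$ with support $[0,1]$:

(i) The prices $\phi_k$ are weakly decreasing in $k$, and $\hat h$ is the
pointwise highest solution of \eqref{lim}.

(ii) The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every cell $C$, $\phi+E[a(\phi)\mid C]$ is strictly
increasing in $\phi$.
\item[(b)] For every $v^*$, equation \eqref{lim} has a unique solution
whenever only one of the types in $\M$ is present.
\item[(c)] For every $v^*$, equation \eqref{lim} has a unique solution
whenever any non-empty subset of $\M$ is present.
\end{enumerate}

(iii) Under (a), the volume at $\hat h$ is below one in every state if and
only if $\Delta<A(1)\min_CE[S\mid C]$.
\end{proposition}

The procedure works because a consumer bids the same amount throughout his
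cell. If he sets the price in one state, the prices in the rest of his cell
are at least as high. Hence, the winning bid in a state never depends on
states with lower prices.

Condition (a) restricts only averages over cells, so it does not require
\eqref{lim} to define a contraction. It holds if $r$ is strictly increasing.
To see why, note that $\phi+a_\theta(\phi)=c+S(\theta)r(z)$ at interior
volumes $z$, while $a_\theta$ is constant on each of the two remaining price
ranges.

Now let $r$ be strictly increasing, and fix any sequence of valuation
distributions with $\varepsilon\to0$. By \eqref{near}, the corresponding
functions $h^*$ are bounded and satisfy \eqref{lim} up to an error of
$\varepsilon$. Their accumulation points solve \eqref{lim}, so they converge
to $\hat h$. A countable union of null sets is null. By Proposition
\ref{main}(ii), for almost every $S$, all of these functions are equilibria.
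In this sense, $\hat h$ is a limit of equilibria.

For uniform $F$, the rounds have a closed form. Define $\xi:\Theta\to\R$ as
follows. In round $k$, choose a cell $C\not\subseteq T_{k-1}$ that minimizes
\begin{equation}\label{xi}
\frac{\sum_{\theta\in C}\mu(\theta)S(\theta)
+\sum_{\theta\in C\cap T_{k-1}}\mu(\theta)\xi(\theta)}
{\mu(C)+\mu(C\cap T_{k-1})},
\end{equation}
set $\xi$ equal to the minimum on $C\setminus T_{k-1}$, and let
$T_k=T_{k-1}\cup C$. Note that $\xi$ does not depend on $\Delta$.

\begin{corollary}
The solution of \eqref{ASbell} is $\bar q=\frac12(S+\xi)-\Delta$. It is
interior, i.e., $S/2<\bar q<S$ in all states, if and only if
\begin{equation}\label{exact}
\max_\theta\,[\xi(\theta)-S(\theta)]<2\Delta<\min_CE[S\mid C].
\end{equation}
If $\M$ contains the rational type, this reduces to $0<2\Delta<S^{\min}$.
\end{corollary}

\begin{proof}
Equation \eqref{ASbell} is \eqref{lim} with $\bar q=a(h)$ and
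$a_\theta(\phi)=(S(\theta)+c-\phi)/2$ for all $\phi$. The proof of
Proposition \ref{descend}(i)--(ii) only uses the facts that $a_\theta$ is
continuous and weakly decreasing, and that $\phi-b^k_C(\phi)\to\pm\infty$ as
$\phi\to\pm\infty$. These facts hold here, and so does (a). After the change
of variables $\xi=c+2\Delta-\hat h$, the fixed point of $b^k_C$ is
\eqref{xi}. This gives the formula for $\bar q$.

Interiority means that $2\Delta<\xi<S+2\Delta$ in all states. The smallest
value of $\xi$ is assigned in the first round and equals $\min_CE[S\mid C]$,
which gives \eqref{exact}. With a rational type, singletons are cells. Then
$\min\xi=S^{\min}$, and \eqref{lim} implies $\xi\le S$. Hence, the left-hand
side of \eqref{exact} is zero.
\end{proof}

Each value of $\xi$ is a weighted average of values of $S$. Thus,
\eqref{AScond} is what remains of \eqref{exact} when each side is replaced
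by its worst-case bound.

\section{Mutually Beneficial Add-Ons}

AS also consider a variant in which the firm and the consumer both receive
$\pi S(\theta)$. Its limit equation is
\begin{equation}\label{ben}
h(\theta)=v^*+\max_{C\ni\theta}E[a(h)\mid C].
\end{equation}
For uniform $F$, they obtain uniqueness from the contraction mapping
theorem. For general $F$, the functions $a_\theta$ can be arbitrarily steep,
and that argument is unavailable. Ordering the states by price makes it
unnecessary.

\begin{proposition}
For every continuous $F$ with support $[0,1]$, and every $S$ and $\Delta$,
equation \eqref{ben} has exactly one solution.
\end{proposition}

\begin{proof}
The right-hand side maps $[v^*,v^*+S^{\max}]^\Theta$ continuously into
itself, so a solution exists by Brouwer's theorem. Suppose $h\ne h'$ are
both solutions. Let $\phi$ be the highest value that either takes on the
states where they differ, say $\phi=h(\theta)>h'(\theta)$. Let
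$C\ni\theta$ attain the maximum in \eqref{ben} for $h$. Then $h\ge\phi$ on
$C$, and so $h'\le h$ on $C$ by the choice of $\phi$. Therefore,
\[
h'(\theta)\ge v^*+E[a(h')\mid C]\ge v^*+E[a(h)\mid C]=\phi,
\]
a contradiction.
\end{proof}

\section{Related Literature}

The closest work is AS. The model, Proposition \ref{reveal} and the idea of
representing equilibrium by a Bellman equation are theirs, and the bounds in
Proposition \ref{main}(iii) adapt their argument. Comparisons in this paper
refer to their September 2024 version. Averaging over cells follows Jehiel
(2005). Eyster and Piccione (2013) study asset prices that are set by the
most optimistic of several coarse traders, who do not draw inferences from
current prices.

Non-existence caused by price ties goes back to Kreps (1977). Radner (1979)
and Allen (1981) prove generic existence under rational expectations, by
showing that full-information prices generically separate states. I follow
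the same plan. In their setting, however, full-information prices are
determined state by state. Here the states remain linked through forecasts,
which is why the proof needs the mean-preserving perturbation of add-ons.

Multiplicity in the market of Akerlof (1970) was analyzed by Wilson (1980),
and Proposition \ref{tight} is a quantitative form of that phenomenon. The
use of log-concavity to control truncated means is surveyed by Bagnoli and
Bergstrom (2005). Describing selection by marginal and average curves
follows Einav et al.\ (2010). What Proposition \ref{main}(i) adds is that
the one-state threshold suffices for any system of linked states, by a
monotonicity-and-discounting argument in the style of Blackwell (1965).

The procedure of Section 4 is a relative of the algorithm of Dijkstra
(1959). Such methods are known to solve stochastic control problems in which
optimal actions lead only to states with better values (see Vladimirsky
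(2008)). The observation here is that coarse beliefs generate a weak version
of this ordering.

\section{Conclusion}

The characterization of AS does not depend on linear supply or on nearly
identical tastes. Under condition \eqref{cond}, the outcome of transparent
equilibrium is unique, and such an equilibrium exists for almost every $S$.
I close with two limits of the analysis.

\bigskip\noindent\textit{Other models of belief formation}

\noindent AS extend their result to causal models, under which forecasts at
revealing prices take the form
$\sum_{\theta'}\beta(\theta'\mid\theta)\bar q(\theta')$ for a transition
matrix $\beta$. The proof of Proposition \ref{main}(i) only uses the fact
that forecasts are averages. Thus, under \eqref{cond}, the equation still
has a unique solution, and there is at most one interior equilibrium.

Part (ii) does not extend to arbitrary $\beta$. Take two equally likely
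states, uniform $F$, and one type whose forecast in each state is the add-on
in the other. Choose $G$ so that $W(z,\zero)=c+(1-z)/(4z)$ near $z=\frac12$.
For $(S_1,S_2)$ near $(1,1)$, let $x$ be the root near $\frac12$ of
\[
2(S_1-x)(S_2-x)=x.
\]
At the price $c-x$, state $i$ has volume $1-x/S_i$ and add-on $(S_i+x)/2$.
Market clearing in state $i$ requires $x/(4(S_i-x))=(S_j-x)/2$, where
$j\ne i$, and this holds in both states. So the unique solution is interior
and has a price tie, on an open set of functions $S$. By the argument of
Proposition \ref{reveal}, it is not an equilibrium when $S_1\ne S_2$. I do
not know whether the causal models of AS can produce such an open set.

\bigskip\noindent\textit{Markets beyond the threshold}

\noindent Proposition \ref{tight} shows that the threshold in \eqref{cond}
is tight for uniqueness. It does not address the boundary case
$\kappa LS^{\max}=1$. Whether existence remains generic when \eqref{cond}
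fails is also left open.

\section*{Appendix: Omitted Proofs}

Below, $\|\cdot\|$ is the maximum norm.

\subsection*{Lemma \ref{local}}

For $z<z'$ and $0<\tilde s\le s'$,
\begin{equation}\label{key}
W(z,y)-W(z',y)>\tilde s\,[r(z)-r(z')].
\end{equation}
If $\kappa=0$, the left-hand side is positive and the right-hand side is
not. Otherwise, the right-hand side is at most
$\kappa s'(z'-z)<(z'-z)/L$, and \eqref{slope} applies. In addition, the
definition of supply implies that for any $(s,y)$ and $z=Z(s,y)$,
\begin{equation}\label{corner}
W(z,y)\ge c-sP(z)\ \text{ if }z>0,\qquad
W(z,y)\le c-sP(z)\ \text{ if }z<1.
\end{equation}

(i) Monotonicity holds because $Z$ is weakly decreasing in $y$ and $A$ is
decreasing. Let $z=Z(s,y+t\one)\le z'=Z(s,y)$. If $z=z'$, the claim is
immediate. Otherwise, $z<1$ and $z'>0$. By \eqref{shift} and \eqref{corner},
$W(z,y)-t\le c-sP(z)$ and $W(z',y)\ge c-sP(z')$. Subtracting and using
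\eqref{key},
\[
t\ge W(z,y)-W(z',y)+s[P(z)-P(z')]>s[A(z)-A(z')].
\]
The last expression is $Q(s,y+t\one)-Q(s,y)$.

(ii) Let $z=Z(s,y)\le z'=Z(s',y)$. If $z=z'$, the difference in add-ons is
$(s'-s)A(z)\ge(s'-s)r(z)$. Otherwise, \eqref{corner} and \eqref{key} give
\[
s'P(z')-sP(z)\ge W(z,y)-W(z',y)>s'[r(z)-r(z')].
\]
Rearranging, $s'A(z')>sP(z)+s'r(z)=sA(z)+(s'-s)r(z)$.

(iii) Let $\phi=H(s,y)$ and $\phi'=H(s',y')$, and suppose $\phi'\ge\phi$.
Then
\[
\sigma(\phi',s')\ge\sigma(\phi,s)=D(\phi,y)\ge D(\phi',y')=\sigma(\phi',s').
\]
All these terms equal a common volume $z$. Hence,
$\phi'=W(z,y')\le W(z,y)=\phi$, so $\phi'=\phi$. This proves the weak
inequality. Furthermore, $D(\phi,y')=D(\phi,y)$, so no type's demand falls.
If type $M$ has positive demand, this demand is at most $1<m_M$. Thus,
$0<G(\phi+y_M)<1$, and any increase in $y_M$ would lower the type's demand.
It follows that $y'_M=y_M$. \qed

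\subsection*{Proposition \ref{main}}

(i) Let $\Gamma\bar q$ denote the right-hand side of \eqref{bell}. The map
$\Gamma$ is continuous and takes values in the box
$\prod_\theta[A(1)S(\theta),S(\theta)]$, so it has a fixed point by
Brouwer's theorem. If $\|\bar q-\bar q'\|=t>0$, then every cell average
differs by at most $t$. By Lemma \ref{local}(i),
$\|\Gamma\bar q-\Gamma\bar q'\|<t$. The fixed point is therefore unique.

In a transparent equilibrium, $h(\theta)$ clears the fixed-forecast market
$(S(\theta),y(\theta))$. Hence, the volume is $Z(S(\theta),y(\theta))$, the
add-ons solve \eqref{bell}, and $h(\theta)=h^*(\theta)$ whenever the volume
is positive.

\medskip
(ii) Let $\mathcal S$ be the open set of all $S\in\R_{++}^\Theta$ that
satisfy \eqref{cond}. The proof that \eqref{bell} has a unique solution does
not require $S$ to be one-to-one. Denote the solution by $\bar q^S$, and the
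associated cell averages, volumes and prices by $y^S$, $z^S$ and $h^S$.
These are continuous in $S\in\mathcal S$, because solutions are locally
bounded, a limit of solutions is a solution, and the solution is unique.

For a type $M$ and states $\theta,\theta'$ with $\theta_M\ne\theta'_M$,
define
\[
B(M,\theta,\theta')=\big\{S\in\mathcal S:\ h^S(\theta)=h^S(\theta'),\
G(h^S(\theta)+y^S_M(\theta))<1\big\}.
\]
In words, the two states have the same price, although a type that buys in
$\theta$ distinguishes between them. There are finitely many such sets.

\medskip\noindent\textit{Step 1: If $S$ lies in none of these sets, then
$h^S$ is a transparent equilibrium.}

By construction, $h^S$ induces $z^S$, $\bar q^S$ and $y^S$ through
\eqref{induced}, and $z^S(\theta)=D(h^S(\theta),y^S(\theta))$. It remains to
show that replacing $y^S_M$ by $e_M$ does not change the demand of any type
$M$. Fix a price $\phi$ in the range of $h^S$, and let $K$ be the set of
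states with this price.

Suppose $G(\phi+y^S_M(\theta))<1$ for some $\theta\in K$. By assumption, $K$
then lies in a single cell of $M$, so $e_M=y^S_M$ on $K$. Otherwise,
$\phi+y^S_M\ge v^*+\varepsilon$ throughout $K$. Averaging gives
$\phi+e_M\ge v^*+\varepsilon$, so the type's demand is zero under either
forecast.

\medskip
It remains to prove that each set $B=B(M,\theta,\theta')$ is null.

\medskip\noindent\textit{Step 2: The set $B^*=\{\bar q^S:S\in B\}$ is null.}

Define $u\in\R^\Theta$ by $u(\theta)=1/\mu(\theta)$,
$u(\theta')=-1/\mu(\theta')$, and $u=0$ elsewhere. Suppose that $S,S'\in B$
and $\bar q^{S'}=\bar q^S+\lambda u$ for some $\lambda>0$.

The add-on in $\theta$ rises by $t=\lambda/\mu(\theta)$. Consider any cell
$C\ni\theta$. Its average is unchanged if $\theta'\in C$, and rises by
$\lambda/\mu(C)\in(0,t]$ otherwise. Thus,
\[
y^S(\theta)\le y^{S'}(\theta)\le y^S(\theta)+t\one,\qquad
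y^{S'}_M(\theta)>y^S_M(\theta).
\]
By Lemma \ref{local}(i),
\[
Q(S(\theta),y^{S'}(\theta))<\bar q^S(\theta)+t=\bar q^{S'}(\theta)
=Q(S'(\theta),y^{S'}(\theta)).
\]
Lemma \ref{local}(ii) then implies $S'(\theta)>S(\theta)$. Since $S\in B$,
type $M$ has positive demand in $\theta$ under $S$. Hence, Lemma
\ref{local}(iii) gives $h^{S'}(\theta)<h^S(\theta)$.

In $\theta'$, the add-on falls by $t'=\lambda/\mu(\theta')$, and
\[
y^{S'}(\theta')\le y^S(\theta')\le y^{S'}(\theta')+t'\one.
\]
The same argument, with $S$ and $S'$ interchanged, gives
$S(\theta')>S'(\theta')$ and $h^S(\theta')\le h^{S'}(\theta')$. Therefore,
\[
h^{S'}(\theta)<h^S(\theta)=h^S(\theta')\le h^{S'}(\theta'),
\]
which contradicts $S'\in B$.

Thus, every line parallel to $u$ meets $B^*$ at most once. The set $B$ is
the intersection of a relatively closed and an open subset of $\mathcal S$,
so it is a countable union of compact sets. The same is true of its
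continuous image $B^*$, which is therefore measurable. By Fubini's theorem,
$B^*$ is null.

\medskip\noindent\textit{Step 3: The set $B$ is null.}

For $N\subseteq\Theta$ and an integer $j\ge1$, let $\mathcal S_{N,j}$ be the
set of $S\in\mathcal S$ such that $z^S=0$ on $N$ and $r(z^S)\ge1/j$ outside
$N$. Since $r(z)>0$ for $z>0$, these countably many sets cover $\mathcal S$.

Take $S,S'\in\mathcal S_{N,j}$, let $d=\|\bar q^S-\bar q^{S'}\|$, and fix a
state $\omega$. If $\omega\in N$, the add-on equals the potential, so
$|S(\omega)-S'(\omega)|\le d$. If $\omega\notin N$, assume without loss of
generality that $s=S(\omega)\le s'=S'(\omega)$. Write $y=y^S(\omega)$ and
$y'=y^{S'}(\omega)$, so that $\|y-y'\|\le d$. By parts (ii) and (i) of Lemma
\ref{local},
\begin{align*}
(s'-s)/j&\le Q(s',y)-Q(s,y)\\
&=[Q(s',y)-Q(s',y')]+[\bar q^{S'}(\omega)-\bar q^S(\omega)]\le2d.
\end{align*}
Hence, $\|S-S'\|\le2j\,\|\bar q^S-\bar q^{S'}\|$. It follows that
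$B\cap\mathcal S_{N,j}$ is the image of a subset of $B^*$ under a Lipschitz
map into $\R^\Theta$. Such maps preserve null sets, so $B$ is a countable
union of null sets.

\medskip
(iii) In any equilibrium, $\bar q(\theta)=Q(S(\theta),e(\theta))$, and each
forecast is an average of values of $\bar q$. Let
$t=\max_\theta\bar q(\theta)$. By Lemma \ref{local}(i)--(ii),
$t\le Q(S^{\max},t\one)$. Since $t-Q(S^{\max},t\one)$ is strictly
increasing in $t$, this implies $t\le q^R(S^{\max})$. The lower bound is
symmetric.

Suppose $z(\theta)=1$, so that $h(\theta)\ge c$. Every forecast is at least
$A(1)S^{\min}$. Hence,
\[
c\le h(\theta)=W(1,e(\theta))\le W(1,\zero)-A(1)S^{\min},
\]
contradicting the first inequality in \eqref{int}.

Suppose $z(\theta)=0$. Then $h(\theta)\le c-S(\theta)$, and
$h(\theta)+e_M(\theta)\ge v^*+\varepsilon$ for every $M$. Hence,
\[
\Delta+\varepsilon\le e_M(\theta)-S(\theta)\le q^R(S^{\max})-S^{\min},
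\]
contradicting the second inequality. Finally, let $M$ be rational, and again
suppose $z(\theta)=0$. Every state $\omega$ with the price $h(\theta)$ has
zero demand and therefore zero supply, so
$\bar q(\omega)=S(\omega)\le c-h(\theta)$. Thus,
$v^*+\varepsilon\le h(\theta)+e_M(\theta)\le c$, which is impossible if
$\Delta+\varepsilon>0$. \qed

\subsection*{Proposition \ref{descend}}

(i) Each function $\phi-b^k_C(\phi)$ is continuous and tends to $\pm\infty$
as $\phi\to\pm\infty$. Hence, $\phi_k$ is well defined, and for every
$C\not\subseteq T_{k-1}$,
\begin{equation}\label{bids}
b^k_C(\phi)<\phi\ \text{ for all }\phi>\phi_k,\qquad
b^k_C(\phi_k)\le\phi_k.
\end{equation}
Since $a_\theta$ is weakly decreasing, $b^{k+1}_C(\phi)\le b^k_C(\phi)$
whenever $\phi\ge\phi_k$ and $C\not\subseteq T_k$. By \eqref{bids},
$\phi_{k+1}\le\phi_k$.

Let $\theta$ be settled in round $k$. Every state outside $T_{k-1}$ receives
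a price of at most $\phi_k$. So for every cell $C\ni\theta$,
\[
v^*-E[a(\hat h)\mid C]\le b^k_C(\phi_k)\le\phi_k=\hat h(\theta),
\]
with equalities for $C=C_k$. Thus, $\hat h$ solves \eqref{lim}.

Now let $h$ be any solution, and suppose that $h>\hat h$ in some states.
Among them, choose a state $\theta$ with the highest value
$\phi=h(\theta)$. Let $k$ be the first round with $\phi_k<\phi$. Then
$\hat h\ge\phi$ on $T_{k-1}$ and $\hat h<\phi$ elsewhere. In particular,
$\theta\notin T_{k-1}$. By the choice of $\theta$, $h\le\hat h$ on $T_{k-1}$
and $h\le\phi$ elsewhere. If $C\ni\theta$ attains the minimum in \eqref{lim}
for $h$, then
\[
\phi=v^*-E[a(h)\mid C]\le b^k_C(\phi),
\]
which contradicts \eqref{bids}.

\medskip
(ii) Assume (a). Subsets of $\M$ inherit this property, so for (c) it
suffices to prove uniqueness for $\M$ itself. Let $h$ be a solution, and
assume inductively that $h=\hat h$ on $T_{k-1}$. Let $C=C_k$ and
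$\phi'=v^*-E[a(h)\mid C]$. By \eqref{lim}, $h\ge\phi'$ on $C$, and therefore
$\phi'\ge b^k_C(\phi')$. Up to a constant, $\phi-b^k_C(\phi)$ equals
\[
\big(\phi+E[a(\phi)\mid C]\big)
-\sum_{\theta\in C\cap T_{k-1}}\mu(\theta\mid C)\,a_\theta(\phi),
\]
which is strictly increasing in $\phi$. Hence, $\phi'\ge\phi_k$, so
$h\ge\hat h$ on $C\setminus T_{k-1}$. Together with part (i), this gives
$h=\hat h$ on $T_k$. Thus, (a) implies (c).

Clearly, (c) implies (b). When only one type is present, \eqref{lim} says
that on each of its cells $C$, the price is a constant $\phi$ that solves
$\phi+E[a(\phi)\mid C]=v^*$. The left-hand side is continuous and tends to
$\pm\infty$ as $\phi\to\pm\infty$. It therefore takes every value, and it
takes some value twice unless it is strictly increasing. Thus, (b) implies
(a).

\medskip
(iii) The volume is below one in every state if and only if $\phi_1<c$.
Under (a), this is equivalent to $c+E[a(c)\mid C]>v^*$ for every cell $C$.
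Since $a_\theta(c)=A(1)S(\theta)$, the claim follows. \qed

\end{document}
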